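# Kernel forecasts in stationary functional autoregression with diffuse innovations: a central limit theorem and bootstrap without mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the kernel estimator of a nonparametric functional autoregression of order one at the last observed curve, the point at which it is used for forecasting. We prove that its bias-centred, self-normalized error is asymptotically Gaussian in the Hilbert space, conditionally on all earlier curves. The series must be stationary but need not be mixing or ergodic. The innovations are i.i.d., square integrable and independent of the past, and the semi-metric comes from a seminorm. The local sample size must diverge, and the innovations must put little mass on small balls, relative to certain covering numbers. For operators that may vary with the sample size, a counterexample shows that this last condition is sharp up to logarithmic factors. If the operator is also continuous in the semi-metric, a residual bootstrap without a pilot estimate is consistent. It gives confidence balls when the bias is negligible, and conditionally valid prediction regions when the innovation norm has a continuous law.

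**MSC 2020 subject classifications:** 62G08, 62G09, 62M20, 60F05.

**Keywords and phrases:** Functional time series, nonparametric autoregression, forecast origin, self-normalization, local bootstrap, prediction region.

**Contents.** 1. Introduction. 2. The FAR(1) model. 3. Assumptions and notations. 4. Asymptotic study. 5. Bootstrap approximation. 6. An infinite-dimensional example. 7. Bootstrap prediction regions. 8. Appendix: Proofs.

## 1. Introduction

When curves are recorded one after another, a basic task is to forecast the next curve and to say how accurate the forecast is. A standard model is the functional autoregression of order one, FAR(1),

$$\mathcal X_{t+1}=\Psi(\mathcal X_t)+\mathcal E_{t+1}.\tag{1.1}$$

The linear case is treated in Bosq (2000) [3]. Without linearity, one estimates $\Psi$ from $\mathcal X_1,\dots,\mathcal X_n$ by a kernel smoother $\hat\Psi$ and reports $\hat\Psi(\mathcal X_n)$. We call $\mathcal X_n$ the forecast origin.

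Asymptotic normality of functional kernel estimators was proved by Masry (2005) [15] and Delsol (2009) [5] for mixing data with scalar response, and by Ferraty et al. (2012) [7] for independent data with functional response. Zhu and Politis (2017) [22] treated model (1.1). They fix a curve $\chi$ and a deterministic bandwidth $h$, and assume a rate of strong mixing and more than two moments. Their Theorem 4.4 bounds the bias-corrected error by $O_p((nF_\chi(h)^{1+\delta})^{-1/2})$, where $F_\chi$ is the small ball probability and $\delta>0$. Their Theorem 5.2 validates a bootstrap for one-dimensional projections of the error.

The closest later results are those of Krebs (2018) [11] and Krebs and Franke (2018) [12]. They obtain Gaussian limits and bootstrap consistency in the Hilbert space, again at a fixed curve. In place of mixing they use the conditions of Laïb and Louani (2010) [14], under which conditional small ball probabilities factorize and obey a law of large numbers. For scalar chains, Karlsen and Tjøstheim (2001) [10] work at a fixed point under Harris recurrence. Suzuki and Terada (2026) [20] study when nonlinear functional autoregressions mix exponentially.

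A result at a fixed curve does not give the law of the forecast. At $\chi=\mathcal X_n$ the kernel weights depend on the innovations being averaged, so the martingale structure is lost. In finite dimension this has been handled through mixing; see Bosq (1998) [2, Chapter 3]. In [22, Section 7] the fixed-curve theorems are applied at $\mathcal X_n$ without a separate argument.

This paper proves a central limit theorem in the Hilbert space at $\mathcal X_n$ itself, with two moments and no loss $\delta$. No condition on the serial dependence of (1.1) is imposed beyond stationarity. Instead we require the innovations to be sufficiently spread out. For example, take a fixed projection semi-metric of rank $J$, the quadratic kernel and a square integrable stationary series. Then it is enough that

$$nh^J\to\infty\qquad\text{and}\qquad(\log n)^3\sup_zP\{d(\mathcal E,z)\le h\}\to0,$$

whatever the measurable operator $\Psi$. The general condition also covers semi-metrics of infinite rank. As a condition that is uniform in $\Psi$, it is sharp up to logarithms. We make no claim about an individual fixed curve, and our bootstrap does not estimate the smoothing bias.

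The difficulty is that, without mixing, the number of neighbours of a curve may depend on the innovations that followed those neighbours. We show that these numbers can be approximately recovered from a sparse random subsample of the conditional means $\Psi(\mathcal X_t)$. The subsample has so few possible values that one martingale inequality covers all of them.

Several ideas are borrowed. Viewing (1.1) as an adversary perturbed by noise comes from smoothed online learning; see Rakhlin et al. (2011) [19], and Dasgupta and So (2024) [4] for nearest neighbours. The subsampling is related to Maurey's method (Pisier (1981) [18]) and to sample compression (Floyd and Warmuth (1995) [8]). Our covering arguments are sequential versions of those of Devroye and Wagner (1980) [6].

Sections 2 and 3 give the model and the assumptions. Section 4 states the limit theorem and its sharpness, and Section 5 treats the bootstrap. Section 6 checks the assumptions in an infinite-dimensional class containing non-mixing series. Prediction regions are in Section 7 and proofs in Section 8.

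## 2. The FAR(1) model

Let $\mathbb H$ be a separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and orthonormal basis $(e_j)$. Let $d$ be the semi-metric induced by a continuous seminorm on $\mathbb H$. Balls and diameters refer to $d$ unless stated otherwise.

Throughout, $(\mathcal X_t)_{t\in\mathbb Z}$ is a strictly stationary solution of (1.1), $\Psi$ is Borel measurable, and $\mathcal F_t=\sigma(\mathcal X_s:s\le t)$. Each $\mathcal E_{t+1}$ is independent of $\mathcal F_t$ and distributed as $\mathcal E$, where $E\mathcal E=0$ and $E\|\mathcal E\|^2<\infty$. The covariance operator of $\mathcal E$ is $\Gamma$.

The bandwidth $\hat h$ is a measurable function of $\mathcal X_1,\dots,\mathcal X_{n-1}$ with values in a deterministic interval $[h_-,h_+]\subset(0,\infty)$ that depends on $n$. It may be deterministic, or chosen by cross-validation on these curves. For a kernel $K$ put

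$$K_i=K\Big(\frac{d(\mathcal X_i,\mathcal X_n)}{\hat h}\Big),\qquad \hat\Psi(\mathcal X_n)=\frac{\sum_iK_i\mathcal X_{i+1}}{\sum_iK_i},$$

with sums over $1\le i\le n-1$. Define

$$\mathcal B_n=\frac{\sum_iK_i\{\Psi(\mathcal X_i)-\Psi(\mathcal X_n)\}}{\sum_iK_i},\qquad V_n=\sum_iK_i^2,\qquad N_n=\frac{(\sum_iK_i)^2}{V_n}.$$

Thus $\mathcal B_n$ is the smoothing bias and $N_n$ the effective sample size. Ratios with zero denominator are set to zero. Our object is

$$Z_n=\sqrt{N_n}\,\{\hat\Psi(\mathcal X_n)-\Psi(\mathcal X_n)-\mathcal B_n\}=V_n^{-1/2}\sum_iK_i\mathcal E_{i+1}.\tag{2.1}$$

**Remark 2.1.** The space $\mathbb H$, the kernel and the law of $\mathcal E$ are fixed. Unless stated otherwise, $\Psi$, the stationary solution and $d$ may depend on $n$.

## 3. Assumptions and notations

The spread of the innovations is measured by

$$q_n=\sup_{z\in\mathbb H}P\{d(\mathcal E,z)\le h_+\}.$$

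**(A1)** $K:[0,\infty)\to[0,1]$ is Lipschitz on $[0,1]$, vanishes on $(1,\infty)$, and satisfies $K\ge\kappa>0$ on $[0,1/2]$.

**(A2)** There are numbers $0<\eta_n\le h_-/n$ and finite sets $\mathcal Y_n\subset\mathbb H$ such that $nP\{d(\Psi(\mathcal X_0),\mathcal Y_n)>\eta_n\}\to0$. If $K(1)>0$, then also

$$n\sup_{z\in\mathbb H,\ h\in[h_-,h_+]}P\{|d(\mathcal E,z)-h|\le3\eta_n\}\to0.\tag{3.1}$$

Such sets $\mathcal Y_n$ always exist, by tightness. Their size enters through

$$H_n=\log\{4|\mathcal Y_n|(1+h_+/\eta_n)\}.$$

Let $\mathbb S=\mathcal Y_n+\operatorname{supp}\mathcal E$. Let $D(r)\le\infty$ be the least number such that, for every $z\in\mathbb S$, the set $\{x\in\mathbb S:d(x,z)\le r\}$ can be covered by $D(r)$ sets of diameter at most $r/4$. With $r_j=2^{-j}h_+$, put

$$D_n=\sum_{j\ge0:\ r_j\ge h_-}D(r_j).$$

**(A3)** There are constants $v_n\to\infty$ with $P(V_n\ge v_n)\to1$.

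**(A4)** $\Delta_n:=q_nH_n\min\{D_n\log n,\ nq_n/v_n\}\to0$.

**Remark 3.1.** After rescaling, (A1) admits the kernels assumed in [22] and the quadratic kernel used in its simulations. The first entry of the minimum in (A4) suits semi-metrics of low rank, since $D(r)\le17^J$ in rank $J$. The second entry can be used even if $D_n=\infty$.

Stationarity is enough to check (A3), by the following lemma.

**Lemma 3.1.** *Assume (A1). Then $V_n\le N_n$ and $EN_n\le nq_n$. If $\mathcal X_0$ lies with probability at least $1-\epsilon$ in a union of $m$ Borel sets of diameter at most $h_-/2$, then for every $v>0$*

$$P(V_n<v)\le\epsilon+m(1+v/\kappa^2)/n.$$

## 4. Asymptotic study

### 4.1. Asymptotic normality at the forecast origin

Let $d_{BL}$ be the bounded Lipschitz distance between laws on $(\mathbb H,\|\cdot\|)$.

**Theorem 4.1.** *In the model of Section 2, assume (A1)–(A4). Then*

$$d_{BL}\big(\mathcal L(Z_n\mid\mathcal F_{n-1}),\,N(0,\Gamma)\big)\xrightarrow{p}0.\tag{4.1}$$

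*In particular, $Z_n$ converges in distribution to $N(0,\Gamma)$ in $\mathbb H$, and*

$$\hat\Psi(\mathcal X_n)=\Psi(\mathcal X_n)+\mathcal B_n+O_p(N_n^{-1/2}).\tag{4.2}$$

*Moreover, for every Borel $G:\mathbb H\to\mathbb R$ with $E|G(\mathcal E)|<\infty$,*

$$V_n^{-1}\sum_iK_i^2\,G(\mathcal E_{i+1})\xrightarrow{p}EG(\mathcal E).\tag{4.3}$$

**Remark 4.1.** The effective sample size $N_n$ plays the part of $nF_\chi(h)$, so (4.2) corresponds to Theorem 4.4 of [22] with $\delta=0$. By (4.1), this order is exact when $\Gamma\ne0$. We do not require $N_n$ to be asymptotically deterministic.

**Corollary 4.1.** *Let the stationary series be fixed, with $E\|\mathcal X_0\|^2<\infty$, and let $d(x,y)^2=\sum_{j\le J}\langle x-y,e_j\rangle^2$ for a fixed $J$. Assume (A1). If $K(1)>0$, assume also that $(\langle\mathcal E,e_j\rangle)_{j\le J}$ has a bounded density. If*

$$h_+\le1,\qquad nh_-^J\to\infty,\qquad q_n(\log n)^3\to0,$$

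*then (A2)–(A4) hold, and so do (4.1)–(4.3). The remainder in (4.2) is $O_p((nh_-^J)^{-1/2})$.*

### 4.2. Sharpness of condition (A4)

In infinite rank it is not enough that $q_n$ decays like a power of $n$.

**Theorem 4.2.** *There exist $\mathbb H$, $d$, $K$ and a bounded innovation law with the following property. Along a sequence $n\to\infty$ there are operators $\Psi_n$, stationary solutions and deterministic bandwidths such that (A1)–(A3) hold,*

$$q_n=n^{-1/2+o(1)},\quad H_n=O(\log n),\quad q_nD_n=O(\log^2n),\quad nq_n^2/v_n=O(\log n),$$

*and (4.1) fails. More precisely, for a unit vector $e_0$ with $\langle\Psi_n(\cdot),e_0\rangle\equiv0$, the variable $\langle Z_n,e_0\rangle$ converges in distribution to a law with mean $(8\pi)^{-1/2}$.*

Consequently, Theorem 4.1, in the generality of Remark 2.1, becomes false if either entry of the minimum in (A4) is divided by $(\log n)^5$.

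## 5. Bootstrap approximation

By (4.3), the innovation law can be estimated from the neighbours of $\mathcal X_n$ alone. This suggests combining the regression bootstrap of [22] with local resampling, as in Paparoditis and Politis (2000) [17].

**Algorithm 5.1.**

1. *Put $\bar{\mathcal X}=V_n^{-1}\sum_iK_i^2\mathcal X_{i+1}$, and let $\hat F_n$ give mass $K_i^2/V_n$ to $\mathcal X_{i+1}-\bar{\mathcal X}$.*
2. *Draw $\mathcal E_2^*,\dots,\mathcal E_{n+1}^*$ independently from $\hat F_n$.*
3. *Set $\mathcal X_{i+1}^*=\hat\Psi(\mathcal X_n)+\mathcal E_{i+1}^*$ for $1\le i\le n$.*
4. *Compute $\hat\Psi^*=\sum_{i<n}K_i\mathcal X_{i+1}^*/\sum_{i<n}K_i$ and $Z_n^*=\sqrt{N_n}\{\hat\Psi^*-\hat\Psi(\mathcal X_n)\}$.*

We add a continuity assumption.

**(A5)** $\omega_n:=\max_{i:K_i>0}\|\Psi(\mathcal X_i)-\Psi(\mathcal X_n)\|\xrightarrow{p}0$.

For a fixed model and a fixed $d$, this holds whenever $\Psi:(\mathbb H,d)\to(\mathbb H,\|\cdot\|)$ is continuous and $h_+\to0$, because the law of $\mathcal X_n$ does not change with $n$. Below, $P^*$ and $\mathcal L^*$ are conditional on the sample.

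**Theorem 5.1.** *Assume (A1)–(A5). Then*

$$d_{BL}\big(\mathcal L^*(Z_n^*),\,\mathcal L(Z_n\mid\mathcal F_{n-1})\big)\xrightarrow{p}0.\tag{5.1}$$

*Suppose also that $\Gamma\ne0$ and $\sqrt{N_n}\,\mathcal B_n\xrightarrow{p}0$. If $c_n^*$ is the $(1-\alpha)$-quantile of $\|Z_n^*\|$ under $P^*$, with $0<\alpha<1$, then*

$$P\big\{\sqrt{N_n}\,\|\hat\Psi(\mathcal X_n)-\Psi(\mathcal X_n)\|\le c_n^*\ \big|\ \mathcal F_{n-1}\big\}\xrightarrow{p}1-\alpha.\tag{5.2}$$

**Remark 5.1.** The proof also covers the global residuals of [22, Algorithm 5.2]. Let $\hat F_n$ instead be the centred empirical law of the residuals $\mathcal X_{i+1}-\tilde\Psi(\mathcal X_i)$ of a pilot estimate $\tilde\Psi$. Then Theorem 5.1 holds with (A5) replaced by $n^{-1}\sum_i\|\tilde\Psi(\mathcal X_i)-\Psi(\mathcal X_i)\|^2\xrightarrow{p}0$.

## 6. An infinite-dimensional example

Take $d(x,y)=\|x-y\|$ and $\lambda_j=e^{-j^2}$. Let $\mathcal E=\sum_{j\ge1}\lambda_j\zeta_je_j$, where the $\zeta_j$ are i.i.d. and centred, with a bounded density supported in $[-1,1]$. Put $\Phi(h)=\prod_j\min(1,h/\lambda_j)$.

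**Proposition 6.1.** *Consider any stationary solution of (1.1) with $|\langle\Psi(x),e_j\rangle|\le\lambda_j$ for all $x$ and $j$. Assume (A1) with $K(1)=0$, and let $\hat h=h$ solve $n\Phi(h)=h^{-\gamma}$ for a fixed $\gamma>0$. Then (A2)–(A4) hold. If $\Psi$ is a fixed Lipschitz map and $\gamma<2$, all assumptions of Theorem 5.1 hold.*

For instance, let $\langle\Psi(x),e_j\rangle=\lambda_j\sin\langle x,e_{\pi(j)}\rangle$, where $\pi:\mathbb N\to\mathbb N$ takes each value infinitely often. This is a contraction, so a stationary solution exists. By the strong law, averaging $\langle\mathcal X_{t+1},e_j\rangle/\lambda_j$ over $j\in\pi^{-1}(k)$ recovers $\sin\langle\mathcal X_t,e_k\rangle$. Since $|\langle\mathcal X_t,e_k\rangle|<1$, each curve determines all its predecessors. The series is therefore not strongly mixing.

## 7. Bootstrap prediction regions

Following Pan and Politis (2016) [16] and [22, Section 7], we resample the predictive root, which contains both the new innovation and the estimation error.

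**Corollary 7.1.** *Assume (A1)–(A5), and let $\|\mathcal E\|$ have a continuous distribution function. Let $\rho_n^*$ be the $(1-\alpha)$-quantile of $\|\mathcal X_{n+1}^*-\hat\Psi^*\|$ under $P^*$, with $0<\alpha<1$. Then*

$$P\{\|\mathcal X_{n+1}-\hat\Psi(\mathcal X_n)\|\le\rho_n^*\mid\mathcal F_n\}\xrightarrow{p}1-\alpha.$$

Corollary 7.1 of [22] assumes convergence of the residual law. Here that convergence is proved.

## 8. Appendix: Proofs

We drop the index $n$ from $q,H,D,\eta,\mathcal Y$ and take $n$ large. Constants $C$ do not depend on $n$. Write $P_y$ for the law of $y+\mathcal E$, $E_j$ for $E(\cdot\mid\mathcal F_j)$, and $Q=\{n,\dots,2n-1\}$. Every ball of radius at most $h_+$ has $P_y$-measure at most $q$.

### 8.1. Proof of Lemma 3.1

Since $0\le K_i\le1$, the Cauchy–Schwarz inequality gives $V_n\le N_n\le\#\{i:K_i>0\}$. Given $\mathcal F_{n-1}$, each $K_i$ is positive with probability at most $q$. Hence $EN_n\le nq$.

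Let $V^{(t)}$ be $V_n$ computed from $\mathcal X_{t-n+1},\dots,\mathcal X_t$. At the $j$th time $t\in Q$ at which $\mathcal X_t$ falls in a given covering set, $V^{(t)}\ge\kappa^2(j-1)$. So each set accounts for at most $1+v/\kappa^2$ times $t\in Q$ with $V^{(t)}<v$. Take expectations and use stationarity. □

Under (A3) it follows that $nq/v_n\ge1/2$ eventually. As $D\ge1$, (A4) then implies

$$qH\to0\quad\text{and}\quad q\to0.\tag{8.1}$$

### 8.2. Proof of Theorem 4.1

We need four lemmas. The first rests on the exponential supermartingale of Freedman (1975) [9].

**Lemma 8.1.** *Let $\Omega$ be a finite set. For $\omega\in\Omega$, let $\nu_\omega$ be a nonrandom finite measure with total mass $|\nu_\omega|$. Let $\xi_{\omega,j}(u)$, $1\le j\le m$, be jointly measurable real random fields adapted to $(\mathcal F_j)$. Suppose that, for constants $b,\rho>0$,*

$$|\xi_{\omega,j}(u)|\le b,\qquad\sum_jE_{j-1}\xi_{\omega,j}(u)^2\le b^2,\qquad\nu_\omega\{u:\xi_{\omega,j}(u)\ne0\}\le\rho.$$

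*Put $M_\omega=\sum_j\int(\xi_{\omega,j}-E_{j-1}\xi_{\omega,j})\,d\nu_\omega$. Then, for every random element $\hat\omega$ of $\Omega$ and $0<\epsilon\le1$,*

$$EM_{\hat\omega}\le\epsilon b\,E|\nu_{\hat\omega}|+2b\rho\,\epsilon^{-1}\log|\Omega|.$$

*Proof.* The martingale increments of $M_\omega$ are bounded by $2b\rho$. By Cauchy–Schwarz, $(\int\xi_{\omega,j}\,d\nu_\omega)^2\le\rho\int\xi_{\omega,j}^2\,d\nu_\omega$. So their conditional variances sum to at most $\rho b^2|\nu_\omega|$.

Take $\lambda=\epsilon/(2b\rho)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$E\exp\{\lambda M_\omega-\lambda^2\rho b^2|\nu_\omega|\}\le1.$$

Summing over $\omega$ and applying Jensen's inequality gives $E\max_\omega\{M_\omega-\lambda\rho b^2|\nu_\omega|\}\le\lambda^{-1}\log|\Omega|$. □

Next we discretize. Let $Y_t$ be the first $d$-nearest point of $\mathcal Y$ to $\Psi(\mathcal X_{t-1})$, in a fixed ordering. Put $U_t=Y_t+\mathcal E_t$, which lies in $\mathbb S$ almost surely. Apply the bandwidth rule to $\mathcal X_{t-n+1},\dots,\mathcal X_{t-1}$ and round down to the grid

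$$\mathcal G=\{h_-+j\eta:j\ge0\}\cap[h_-,h_+].$$

Call the result $\tilde h_t$. Then $(Y_t,\tilde h_t)$ is $\mathcal F_{t-1}$-measurable, $(Y_t,\tilde h_t,\mathcal E_t)_t$ is stationary, and $4|\mathcal Y||\mathcal G|\le e^H$. Define

$$k_h(u,x)=K(d(u,x)/h),\qquad g_h(y,x)=Ek_h(y+\mathcal E,x)^2\le q,\qquad W_t=\{t-n+1,\dots,t-2\},$$

$$k_i=k_{\tilde h_n}(U_i,U_n),\qquad V=\sum_{i\in W_n}k_i^2,\qquad\bar V=\sum_{i\in W_n}g_{\tilde h_n}(Y_i,U_n)\le nq.$$

**Lemma 8.2.** *With probability tending to one, $K_{n-1}=0$ and $\max_{i\in W_n}|K_i-k_i|\le C/n$. In particular, $V_n-V=O_p(1)$ and $P(V\ge v_n/2)\to1$.*

*Proof.* First, $P(K_{n-1}>0)\le q\to0$. By (A2), with probability tending to one $d(U_t,\mathcal X_t)\le\eta$ for all $1\le t\le n$. On this event put $\delta_i=d(\mathcal X_i,\mathcal X_n)$ and $\delta_i'=d(U_i,U_n)$, so that $|\delta_i-\delta_i'|\le2\eta$.

If $\delta_i>\hat h+3\eta$, both weights vanish. Otherwise $\delta_i\le4\hat h$ and

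$$|\delta_i/\hat h-\delta_i'/\tilde h_n|\le6\eta/h_-\le6/n.$$

This suffices if $K(1)=0$, since $K$ is then globally Lipschitz. If $K(1)>0$, condition on $\mathcal F_{n-1}$ and use (3.1). With probability tending to one, no $\delta_i$ is within $3\eta$ of $\hat h$. Both arguments in the last display then lie in $[0,1]$, where $K$ is Lipschitz. □

**Lemma 8.3.** $\bar V/V\xrightarrow{p}1$.

*Proof.* Fix $v\ge1$, $h\in\mathcal G$ and $x$. For $j\in W_n$ write $w_j=k_h(U_j,x)^2$ and $g_j=g_h(Y_j,x)=E_{j-1}w_j$. Let $\iota_j$ indicate that both $\sum_{1\le i<j}w_i$ and $\sum_{1\le i<j}g_i$ are at most $4v$. Put

$$T_j=v^{-1}\sum_{1\le i\le j}\iota_i(w_i-g_i).$$

Both $\sum\iota_iw_i$ and $\sum\iota_ig_i$ are at most $5v$, so $|T_j|\le5$. Set

$$\xi_j=\iota_jw_j\{2T_{j-1}/v+(w_j-2g_j)/v^2\}.$$

Then $T_j^2-T_{j-1}^2-\xi_j$ is $\mathcal F_{j-1}$-measurable, and $E_{j-1}(T_j^2-T_{j-1}^2)\le\iota_jg_j/v^2$. Therefore

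$$T_{n-2}^2\le\sum_j(\xi_j-E_{j-1}\xi_j)+5/v.$$

Also $|\xi_j|\le12\iota_jw_j/v$, whence $\sum_jE_{j-1}\xi_j^2\le720/v$.

Apply Lemma 8.1 with $\Omega=\mathcal Y\times\mathcal G$, $\nu_{(y,h)}=P_y$, $b=27/\sqrt v$, $\rho=q$, $\epsilon=1$ and $\hat\omega=(Y_n,\tilde h_n)$. Let $T^{(v)}$ be $T_{n-2}$ evaluated at $(x,h)=(U_n,\tilde h_n)$. Since $U_n$ has law $P_{Y_n}$ given $\mathcal F_{n-1}$, we obtain

$$E(T^{(v)})^2\le C(1+qH)/\sqrt v.$$

Suppose $v\le V<2v$. If $\bar V\le4v$, then $T^{(v)}=(V-\bar V)/v$. If $\bar V>4v$, then $\sum\iota_ig_i>4v$ and $|T^{(v)}|\ge2$. In both cases $\min\{1,|\bar V/V-1|\}\le|T^{(v)}|$. Summing over $v=2^jv_n/2$, $j\ge0$, gives

$$E\big[\min\{1,|\bar V/V-1|\}^2;\ V\ge v_n/2\big]\le C(1+qH)/\sqrt{v_n}\to0,$$

by (8.1). □

We now approximate $\bar V$ by subsampling. Put $v_*=v_n/4$, and choose $\beta=\beta_n\to\infty$ with $2\le\beta\le v_*$ and $\beta\Delta_n\to0$. The *levels* are the numbers $v=2^jv_*\le2nq$, $j\ge0$. There are $O(\log n)$ of them.

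Let $\tau$ be the continuous function that vanishes outside $(1/2,2)$, equals $1$ at $1$, and is linear on $[1/2,1]$ and on $[1,2]$. Summing over levels, $\sum_v\tau(s/v)\le1$ for all $s$, with equality for $v_*\le s\le nq$.

For each level let $p_v=\beta q/v$, so that $p_v\le1$ and $np_v\ge1$. Let $I_v\subset\mathbb Z$ contain each integer independently with probability $p_v$, independently of the series. Define

$$\hat V_t^v(x)=p_v^{-1}\sum_{i\in I_v\cap W_t}g_{\tilde h_t}(Y_i,x),\qquad\hat V^v=\hat V_n^v(U_n).$$

Given the series, $\hat V^v$ has mean $\bar V$ and variance at most $q\bar V/p_v=v\bar V/\beta$. It follows that

$$\sum_vE|\tau(\hat V^v/v)-\tau(\bar V/v)|\le C\beta^{-1/2}.\tag{8.2}$$

To see this, condition on the series. A level $v\ge\bar V/4$ contributes at most $2\{\bar V/(v\beta)\}^{1/2}$, since $\tau$ is $2$-Lipschitz. A level $v<\bar V/4$ contributes at most $P(\hat V^v<\bar V/2)\le4v/(\beta\bar V)$. Both bounds sum geometrically.

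Given all these variables, select level $v$ with probability $\tau(\bar V/v)$ and put $\hat s=\hat V^v$. If no level is selected, put $\hat s=0$. By Lemmas 8.2 and 8.3, a level is selected with probability tending to one. Moreover,

$$E[(\hat s/\bar V-1)^2;\ \text{a level is selected}]\le E\sum_v\tau(\bar V/v)\frac{v}{\beta\bar V}\le\frac2\beta.$$

Hence

$$\hat s/V\xrightarrow{p}1.\tag{8.3}$$

The next device is the usual characteristic-function martingale. Fix $A\ge1$. Call a Borel function $f:[0,1]\times\mathbb H\to\mathbb R$ *admissible* if $f(0,\cdot)=0$ and $\varphi(a):=Ee^{\mathrm if(a,\mathcal E)}$ satisfies $|1-\varphi(a)|\le Aa^2/2$. For $s\ge A$ define

$$L_t(x,h,s)=\prod_{j\in W_t}\frac{e^{\mathrm if(a_j,\mathcal E_{j+1})}}{\varphi(a_j)},\qquad a_j=\frac{k_h(U_j,x)}{\sqrt s}\,\mathbf 1\Big\{\sum_{i\in W_t,\,i\le j}k_h(U_i,x)^2\le2s\Big\}.$$

For $s<A$ put $L_t=1$.

When $x,h,s$ are nonrandom, $a_j$ is $\mathcal F_j$-measurable, so the partial products form a martingale starting at $1$. We have $Aa_j^2\le1$, $\sum a_j^2\le2$ and $|\varphi(a_j)|\ge e^{-Aa_j^2}$. All partial products are thus bounded by $e^{2A}$. Since $1-|\varphi(a)|^2\le Aa^2$, the increments are bounded by

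$$b=2\sqrt A\,e^{2A},$$

and their conditional second absolute moments sum to at most $b^2$. The increment at time $j+1$ vanishes unless $d(U_j,x)\le h$.

The main step is that the mean remains close to $1$ when the random arguments are inserted.

**Lemma 8.4.** *Let $\hat L=L_n(U_n,\tilde h_n,\hat s)$. Uniformly over admissible $f$,*

$$E\big|E(\hat L\mid\mathcal F_{n-1})-1\big|\le C_A\{\beta^{-1/2}+(\beta\Delta_n)^{1/2}\}.$$

*Proof.* Put

$$R_t^v=\int\tau(\hat V_t^v(x)/v)\,\{L_t(x,\tilde h_t,\hat V_t^v(x))-1\}\,P_{Y_t}(dx).$$

Average $\hat L-1$ over the selection of the level, apply (8.2), and integrate out $\mathcal E_n$. This gives

$$E|E(\hat L\mid\mathcal F_{n-1})-1|\le\sum_vE|R_n^v|+C_A\beta^{-1/2}.\tag{8.4}$$

Fix a level $v$, and write $p=p_v$ and $I=I_v\cap[1,2n-1]$.

*Step 1: averaging over time.* The sequence $(R_t^v)_t$ is stationary. Also, $R_t^v$ depends on $I_v$ only through $I_v\cap W_t$, so it is independent of the event $\{t\in I_v\}$. Therefore

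$$E|R_n^v|=E\Big[\frac1{np}\sum_{t\in I\cap Q}|R_t^v|\Big].\tag{8.5}$$

*Step 2: coding.* Condition on $I$, which we may take to be nonempty. A *code* is a list $\omega=(y_t,h_t,c_t)_{t\in I}$ with $y_t\in\mathcal Y$, $h_t\in\mathcal G$ and $c_t\in\{\pm1,\pm\mathrm i\}$. There are at most $e^{H|I|}$ codes. For $t\in I\cap Q$ define

$$s_\omega(t,x)=\frac1p\sum_{i\in I\cap W_t}g_{h_t}(y_i,x),\qquad\nu_\omega(\{t\}\times dx)=\frac{\tau(s_\omega(t,x)/v)}{np}P_{y_t}(dx).$$

For a given code, neither object depends on the series. Put

$$M_\omega=\int\operatorname{Re}\big[c_t\{L_t(x,h_t,s_\omega(t,x))-1\}\big]\,d\nu_\omega(t,x).$$

Let $\hat\omega$ be the code with $y_t=Y_t$, $h_t=\tilde h_t$, and $c_t$ maximizing $\operatorname{Re}(c_tR_t^v)$. Then $s_{\hat\omega}(t,x)=\hat V_t^v(x)$. By (8.5), and by the same argument applied to the total mass,

$$E|R_n^v|\le\sqrt2\,EM_{\hat\omega},\qquad E|\nu_{\hat\omega}|=E\tau(\hat V^v/v).\tag{8.6}$$

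*Step 3: one observation affects little mass.* We claim that, for every code and every $z\in\mathbb S$,

$$\nu_\omega\{(t,x):d(x,z)\le h_t\}\le\rho:=\min\Big\{\frac{q|I|}{np},\ \frac{3Dv}{\kappa^2n}\Big\}.\tag{8.7}$$

The first bound follows from the definition of $q$.

For the second, assume $D<\infty$, fix $j$, and consider the times $t\in I\cap Q$ with $h_t\in(r_j/2,r_j]$. Cover $\{x\in\mathbb S:d(x,z)\le r_j\}$ by $D(r_j)$ closed sets of diameter at most $r_j/4$, and let $O$ be one of them. Let $t^*$ be the last of these times for which $s_\omega(t^*,x^*)<2v$ for some $x^*\in O$. Later times of this class give no mass to $O$. If $t^*$ does not exist, no time of the class does.

Since $\operatorname{diam}O\le h_{t^*}/2$, (A1) gives

$$2v>s_\omega(t^*,x^*)\ge\frac{\kappa^2}p\sum_{i\in I\cap W_{t^*}}P_{y_i}(O).$$

Every $t\in Q$ with $t\le t^*-2$ belongs to $W_{t^*}$, and $P_y(O)\le q$. The mass given to $O$ by this class of times is therefore at most

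$$\frac1{np}\sum_{t\in I\cap Q,\ t\le t^*}P_{y_t}(O)\le\frac1n\Big(\frac{2v}{\kappa^2}+\frac{2q}p\Big)\le\frac{3v}{\kappa^2n},$$

where we used $2q/p=2v/\beta\le v$. Summing over $O$ and $j$ proves (8.7).

*Step 4: conclusion.* Given $I$, apply Lemma 8.1 to the increments of the martingales in $M_\omega$. Its support condition is (8.7) with $z=U_j$. Together with (8.6), this gives

$$E|R_n^v|\le C_A\{\epsilon\,E\tau(\hat V^v/v)+\epsilon^{-1}H\,E(\rho|I|)\}.$$

Since $E|I|\le2np$ and $E|I|^2\le6(np)^2$,

$$E(\rho|I|)\le6\beta q\min\{nq/v,\ D/\kappa^2\}.$$

Sum over the levels. By (8.2), $\sum_vE\tau(\hat V^v/v)\le C$, and hence

$$\sum_vE|R_n^v|\le C_A(\epsilon+\beta\Delta_n/\epsilon).$$

Take $\epsilon=(\beta\Delta_n)^{1/2}$ and use (8.4). □

*Proof of Theorem 4.1.* By (8.3), the event $\mathcal A_n=\{\hat s\ge A,\ V\le2\hat s\}$ has probability tending to one. It does not depend on $f$. On this event the coefficients in $\hat L$ are $a_j=k_j/\sqrt{\hat s}$, and

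$$\exp\Big\{\mathrm i\sum_{j\in W_n}f(a_j,\mathcal E_{j+1})\Big\}=\hat L\,\Pi,\qquad\Pi=\prod_{j\in W_n}\varphi(a_j).\tag{8.8}$$

Moreover, $\max a_j\to0$ and $\sum a_j^2\to1$ in probability.

Suppose that $\varphi(a)=1+ca^2+o(a^2)$ as $a\to0$. Then $\Pi\xrightarrow{p}e^c$. Since $\hat L$ is bounded, Lemma 8.4 shows that the conditional mean given $\mathcal F_{n-1}$ of the left side of (8.8) tends to $e^c$ in $L^1$. We use this twice, each time with $A$ large enough for admissibility.

First take $f(a,e)=a^2uG(e)$ with $u\in\mathbb R$. Then $c=\mathrm iuEG(\mathcal E)$. As $u$ is arbitrary, $\hat s^{-1}\sum k_j^2G(\mathcal E_{j+1})\xrightarrow{p}EG(\mathcal E)$. By Lemma 8.2, replacing $k_j$ by $K_j$ changes the sum by $O_p(1)$. With (8.3) this proves (4.3).

Next take $f(a,e)=a\langle\theta,e\rangle$ with $\theta\in\mathbb H$. Put $\sigma_\theta^2=\langle\Gamma\theta,\theta\rangle$ and $\hat Z=\hat s^{-1/2}\sum_{j\in W_n}k_j\mathcal E_{j+1}$. We obtain

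$$E(e^{\mathrm i\langle\theta,\hat Z\rangle}\mid\mathcal F_{n-1})\to e^{-\sigma_\theta^2/2}\quad\text{in }L^1.$$

Restrict $\theta$ to the span of $e_1,\dots,e_m$. By Fubini's theorem, every subsequence has a further subsequence along which, almost surely, this convergence holds for Lebesgue-almost every $\theta$. That suffices for Lévy's continuity theorem. So the conditional law of the first $m$ coordinates of $\hat Z$ converges in probability to the corresponding marginal of $N(0,\Gamma)$.

To control the remaining coordinates, take $A=1$. If $\sigma_\theta^2\le1$, then $f$ is admissible, and on $\mathcal A_n$ we have $|\Pi-1|\le\sum a_j^2\sigma_\theta^2/2\le\sigma_\theta^2$. From (8.8), the bound $|\hat L|\le e^2<8$ and Lemma 8.4,

$$1-E\cos\langle\theta,\hat Z\rangle\le8\sigma_\theta^2+\epsilon_n,$$

where $0\le\epsilon_n\to0$ does not depend on $\theta$. For $\sigma_\theta^2>1$ the inequality is trivial. Integrate it against the standard Gaussian law on the span of $e_{m+1},\dots,e_{m'}$, and let $m'\to\infty$:

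$$E\Big[1-\exp\Big(-\frac12\sum_{j>m}\langle\hat Z,e_j\rangle^2\Big)\Big]\le8\sum_{j>m}\langle\Gamma e_j,e_j\rangle+\epsilon_n.$$

Since $\Gamma$ has finite trace, these coordinates are negligible in probability as $n\to\infty$ and then $m\to\infty$. This proves (4.1) with $\hat Z$ in place of $Z_n$.

Finally, Lemma 8.2 gives $\|\sum K_i\mathcal E_{i+1}-\sum k_i\mathcal E_{i+1}\|=O_p(1)$, and $\hat s/V_n\xrightarrow{p}1$ by (8.3). Hence $\|Z_n-\hat Z\|\xrightarrow{p}0$, which proves (4.1) and (4.2). □

### 8.3. Proof of Corollary 4.1

Take $\eta=h_-/n^2$, and let $\mathcal Y$ be a minimal $\eta$-net of the $d$-ball of radius $n$ about $0$. Since $E\|\Psi(\mathcal X_0)\|^2<\infty$, Chebyshev's inequality gives the first part of (A2). With a bounded density, the left side of (3.1) is $O(n\eta)$.

Eventually $h_-\ge n^{-1/J}$. Thus $H=O(\log n)$ and $D=O(\log n)$, so $\Delta_n=O(q\log^3n)\to0$.

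For every $\epsilon>0$, Lemma 3.1 applies with $m\le C_\epsilon h_-^{-J}$. It gives (A3) with $v_n=(nh_-^J)^{1/2}$. It also gives $\lim_{c\downarrow0}\limsup_nP(V_n<c\,nh_-^J)=0$, which yields the rate because $N_n\ge V_n$. □

### 8.4. Proof of Theorem 4.2

Adaptive sample sizes can destroy normality; see Lai and Wei (1982) [13] and, for designs in batches, Zhang et al. (2020) [21]. We arrange for this to happen at almost every forecast origin.

*The space.* Let $\mathbb H$ have orthonormal basis $\{e_j\}_{j\ge0}\cup\{u_j\}_{j\ge0}\cup\{w\}$. Let $d$ be the Hilbert distance with the coordinates $e_0$ and $w$ omitted. Take

$$\mathcal E=\varepsilon e_0+\sum_{j\ge1}10^{-j}\zeta_je_j,\qquad K(s)=\min\{1,20(1-s)_+\},$$

where $\varepsilon,\zeta_1,\zeta_2,\dots$ are independent symmetric signs. For $l\to\infty$ put

$$r=2^l,\qquad n=5l^2r^2,\qquad a=10^{-l},\qquad h=0.9a.$$

*The dynamics.* Divide time into cycles of length $n$, which carry the offsets $o=u_0$ and $o=-u_0$ alternately. We prescribe the *shift* at time $t$, meaning $\Psi_n(\mathcal X_{t-1})$ without its $w$-coordinate.

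To *aim at* $z\in\{\pm1\}^l$ is to use the shift $o+2\sum_{j\le l}10^{-j}z_je_j$. Such a step is a *hit* if the new innovation has $(\zeta_1,\dots,\zeta_l)=-z$, which has probability $1/r$. The *mark* of a hit at time $t$ is $\varepsilon_{t+1}$.

The first phase of a cycle has one block for each $z$, with three parts:

1. Aim at $z$ for $lr$ steps.
2. Use the shift $0$ for one step, after which all marks from part 1 are known.
3. For $3lr$ steps, aim at $z$ if those marks have a negative sum, and otherwise use the shift $0$.

This phase lasts $r(4lr+1)\le n/l$ steps. The second phase uses the shifts $o+0.8a\,u_s$, $s=1,2,\dots$, each for $r$ consecutive steps, until the cycle ends.

This is a model of the form (1.1). Let the $w$-coordinate of $\mathcal X_t$ be an integer that encodes a clock modulo $2n$ and the signs $\varepsilon,\zeta_1,\dots,\zeta_l$ of the earlier innovations of the cycle. From $\mathcal X_t$ one reads this integer, hence the current shift and $\mathcal E_t$, and hence the next shift and the next integer. This defines a Borel map $\Psi_n$, which we set to zero on all other states. A uniform clock independent of the innovations gives a stationary solution. Clearly $\langle\Psi_n,e_0\rangle\equiv0$.

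*The geometry.* Let $\mathcal Y$ be the set of shifts and $\eta=h/n$. Then (A2) holds and $H=O(\log n)$. Label each point $x\in\mathbb S$ by its offset ($0$ or $\pm u_0$), its direction $s$ (possibly none), and the vector of odd integers $(10^j\langle x,e_j\rangle)_{1\le j\le l}$. Distances between points of $\mathbb S$ are as follows:

- at most $2a/\sqrt{99}<h/4$ for equal labels;
- at least $2a>2h$ for different offsets or different integer vectors;
- at least $0.8\sqrt2\,a>h$ for two different directions;
- at most $(0.64+4/99)^{1/2}a<0.95h$ if the labels differ only in that one has a direction and the other has none.

So all weights are $0$ or $1$, $q=1/r$, and $D\le1+n/r$.

*The limit.* With probability at least $1-1/l$, time $n$ is in a second phase. The integer vector $z$ of $\mathcal X_n$ is then uniform on $\{\pm1\}^l$ and independent of the past. The sample contains the current cycle up to time $n$ and otherwise only part of the preceding cycle, whose offsets differ from $o$.

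A hit while aiming at $z'$ has integer vector $z'$, and a miss has a coordinate $\pm3$. The neighbours of $\mathcal X_n$ are therefore the hits of block $z$ in the current cycle, together with earlier points having the same label as $\mathcal X_n$. The expected number of the latter is at most $1$, so they are negligible.

The numbers of hits in part 1 and of potential hits in part 3, divided by $l$, tend in probability to $1$ and $3$. The signs $\varepsilon$ are independent of all the $\zeta$'s. Hence the two sums of marks, divided by $\sqrt l$, converge jointly to $(G_1,\sqrt3G_2)$, where $G_1,G_2$ are independent standard normal variables. Thus (A3) holds with $v_n=l/2$, and

$$\langle Z_n,e_0\rangle\xrightarrow{d}G_1\mathbf 1\{G_1\ge0\}+\tfrac12(G_1+\sqrt3G_2)\mathbf 1\{G_1<0\}.$$

The limit has mean $\tfrac12(2\pi)^{-1/2}$. Finally, $qD=O(l^2)$, $nq^2/v_n=10l$ and $l\asymp\log n$. □

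### 8.5. Proofs of Theorem 5.1 and Corollary 7.1

Let $\mathsf W_2$ be the Mallows distance on $(\mathbb H,\|\cdot\|)$. Convergence in $\mathsf W_2$ is equivalent to weak convergence together with convergence of the second moment of the norm (Bickel and Freedman (1981) [1, Lemma 8.3]).

Let $F_n$ give mass $K_i^2/V_n$ to $\mathcal E_{i+1}$. Apply (4.3) to $\|\cdot\|^2$ and to a countable convergence-determining class of bounded continuous functions. Passing to almost surely convergent subsequences gives $\mathsf W_2(F_n,P_0)\xrightarrow{p}0$. The mean of $F_n$ has norm at most $\mathsf W_2(F_n,P_0)$. Matching atoms with the same index, we get

$$\mathsf W_2(\hat F_n,P_0)\le2\mathsf W_2(F_n,P_0)+2\omega_n\xrightarrow{p}0.\tag{8.9}$$

In the setting of Remark 5.1, take $F_n$ to be the ordinary empirical law of the innovations. Then (8.9) holds with the root mean square error of the pilot in place of $\omega_n$.

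Given the sample, take i.i.d. pairs $(\mathcal E_i^*,\mathcal E_i')$ that couple $\hat F_n$ and $P_0$ optimally. Both laws are centred, so

$$E^*\Big\|Z_n^*-V_n^{-1/2}\sum_iK_i\mathcal E_{i+1}'\Big\|^2=\mathsf W_2(\hat F_n,P_0)^2\xrightarrow{p}0.$$

The weights $K_i/\sqrt{V_n}$ have unit sum of squares, and their maximum tends to zero in probability. Lindeberg's theorem applies to the finite-dimensional projections of the second sum. Its covariance is $\Gamma$, which controls the remaining coordinates. Thus $d_{BL}(\mathcal L^*(Z_n^*),N(0,\Gamma))\xrightarrow{p}0$, and (5.1) follows from (4.1).

If $\Gamma\ne0$, the norm of an $N(0,\Gamma)$ variable has a continuous distribution function that is strictly increasing on $(0,\infty)$. So $c_n^*$ converges in probability to its $(1-\alpha)$-quantile. Now (5.2) follows from (2.1), (4.1) and $\sqrt{N_n}\mathcal B_n\xrightarrow{p}0$.

For Corollary 7.1, let $F$ be the distribution function of $\|\mathcal E\|$. We have

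$$\mathcal X_{n+1}^*-\hat\Psi^*=\mathcal E_{n+1}^*-N_n^{-1/2}Z_n^*.$$

By (8.9) and Pólya's theorem, the bootstrap distribution function of its norm converges uniformly to $F$ in probability. Hence $F(\rho_n^*)\xrightarrow{p}1-\alpha$.

By (4.2) and $\|\mathcal B_n\|\le\omega_n$, the error $\delta_n=\|\hat\Psi(\mathcal X_n)-\Psi(\mathcal X_n)\|$ tends to zero in probability. The conditional coverage lies between $F(\rho_n^*-\delta_n)$ and $F(\rho_n^*+\delta_n)$, and $F$ is uniformly continuous. □

### 8.6. Proof of Proposition 6.1

Put $\ell=\log(1/h)$ and $J=\#\{j:\lambda_j>h\}\le\sqrt\ell$. Then $\log(1/\Phi(h))=\sum_{j\le J}(\ell-j^2)\asymp\ell^{3/2}$. So $h\to0$ and $h=n^{-o(1)}$. Using the first $J$ coordinates,

$$q\le C^J\Phi(h)=n^{-1}h^{-\gamma-o(1)}.$$

The series and the range of $\Psi$ lie in the box $\{x:|\langle x,e_j\rangle|\le2\lambda_j\text{ for all }j\}$. Since $\lambda_{J+1}\le h$ and $\lambda_{j+1}/\lambda_j\le e^{-3}$, the coordinates $j\ge J+2$ contribute at most $h/4$ to its diameter. Divide each of the other coordinates into intervals of length $h/(4\sqrt{J+1})$. This covers the box by

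$$m\le(17\sqrt{J+1})^{J+1}/\Phi(h)=nh^{\gamma-o(1)}$$

sets of diameter at most $h/2$. Lemma 3.1 gives (A3) with $v_n=h^{-\gamma/2}$.

The same covering at scale $\eta=h/n$ gives (A2) with $H=O((\log n)^{3/2})$. Therefore $\Delta_n\le nq^2H\le n^{-1+o(1)}$, which gives (A4).

If $\Psi$ is Lipschitz, then $\|\mathcal B_n\|\le\omega_n\le Ch$, so (A5) holds. By Lemma 3.1,

$$E(N_n\|\mathcal B_n\|^2)\le Cnqh^2\le h^{2-\gamma-o(1)},$$

which tends to zero for $\gamma<2$. Clearly $\Gamma\ne0$. □
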